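\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\B}{\mathcal{B}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{B tensors and the region of their eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which numbers are eigenvalues of B$_0$ tensors of order $m$ and dimension $n$ with prescribed diagonal entries. The known bound in terms of the diagonal is a disc. For $m\ge4$, if no diagonal entry dominates, we show that the $(m-1)$th roots of these eigenvalues fill a regular $(m-1)$-gon, up to the contribution of one diagonal entry. For unit diagonal we also find the asymptotic shape of the region in orders two and three. In particular, the least real part is $-\frac12n^{1/3}+O(1)$ for $m=2$, is $-n+O(1)$ for $m=3$, and is exactly $-(n\cos\frac{\pi}{m-1})^{m-1}$ for $m\ge4$ and even $n\ge6$. Next, for even $m\ge4$, we compute the least $H$-eigenvalue exactly for every positive diagonal. For unit diagonal it is asymptotic to $-n^{(m-1)(m-2)/(2m-3)}$, whereas the least $Z$-eigenvalue tends to $-1$. Finally, for $m\ge3$ and $n\ge7$, the diagonal puts no restriction at all on complex $E$-eigenvalues.
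\vspace{3mm}

\noindent{\bf Key words:}\hspace{2mm} B tensor, B matrix, Eigenvalue region, $H$-eigenvalue, $E$-eigenvalue, Sharp bounds.
\vspace{3mm}

\noindent{\bf AMS subject classifications (2020):}\hspace{2mm} 15A18, 15A42, 15A69, 15B48
\end{abstract}

\section{Introduction}

A real matrix is a B matrix if the mean of each row is positive and exceeds the off-diagonal entries of that row. Pe\~na \cite{P2001} showed that these matrices are P matrices and used them to locate eigenvalues. Song and Qi \cite{SQ2015} extended the definition to B tensors and to their closure, the B$_0$ tensors. For later developments, see Qi and Song \cite{QS2014} for positive definiteness in the even order symmetric case, Yuan and You \cite{YY2014} for the failure of the P property without symmetry, Ding, Luo and Qi \cite{DLQ} for odd order, Li and Li \cite{LL2015} for double B tensors, and Ye and Song \cite{YS2026} for interval B tensors.

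Song and Mei \cite{SM2017} discovered that the eigenvalues of such a tensor are controlled by its diagonal entries $d_1,\dots,d_n$ alone. For a B$_0$ tensor of order $m$, their Theorem 4.5 states the bounds
\begin{equation}\label{SM}
|\lambda|\le\Big(\sum_{i=1}^nd_i^{\frac1{m-1}}\Big)^{m-1}\quad(m\mbox{ even}),\qquad |\mu|\le n^{\frac{m-2}2}\sum_{i=1}^nd_i
\end{equation}
for eigenvalues $\lambda$ and $E$-eigenvalues $\mu$. Concerning signs, Ye and Chen \cite{YC} showed that the $H$-eigenvalues of a B tensor are positive if $m$ is odd, or $n=2$, or the tensor is symmetric of even order. They also gave a B tensor with $m=4$, $n=3$ and the $H$-eigenvalue $0$. Their inclusion intervals for general tensors therefore leave out the nonsymmetric even order case with $n\ge3$.

In this paper we ask how much the diagonal really says: \emph{which numbers are eigenvalues of some B$_0$ tensor with a given diagonal?} The model for this question is the problem on stochastic matrices solved by Karpelevich \cite{K1951}; see Engel, Schneider and Sergeev \cite{ESS} for a version with prescribed row sums. To our knowledge it has not been considered for B tensors, or even for B matrices.

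The answer has three forms, according to the order. For unit diagonal they are summarized below. The middle column gives, asymptotically as $r\to\infty$, the least dimension in which $1+re^{\ii\theta}$ is an eigenvalue. Here $0<\theta<\pi$ is fixed, $\phi=\pi-\theta$, $j=\lceil\pi/\phi\rceil$ and $k=m-1$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
order & least dimension & least real part in dimension $n$\\ \hline
$m=2$ & $r^j\sin((j-1)\phi)/\sin\phi$ & $-\frac12n^{1/3}+O(1)$\\
$m=3$ & $r\min\{1,\tan(\theta/2)\}$ & $-n+O(1)$\\
$m\ge4$ & $r^{1/k}\cos(\phi/k)/\cos(\pi/k)$ & $-(n\cos\frac\pi k)^k$ \ ($n\ge6$ even)
\end{tabular}
\end{center}
For $m\ge4$ our result holds for every diagonal without a dominant entry. For $m=4$ it replaces the first disc in \eqref{SM} by an asymptotically optimal set with less than one eighth of its area.

We use several earlier ideas. The splitting of a B tensor into a diagonally dominant part and a part with constant rows is standard; see \cite{P2001,YC}. Testing an eigenvalue against a convex hull built from the eigenvector goes back to Dmitriev and Dynkin \cite{DD1946}. Cooper and Dutle \cite{CD} showed that the nonzero eigenvalues of the all-ones tensor are $(m-1)$th powers of sums of $n$ roots of unity, and this example suggests our polygon. For matrices, Bierkens and Ran \cite{BR2014} showed that a nonnegative rank one perturbation of an M-matrix need not be positive stable. We use the usual secular equation for such perturbations, and then study a power series along a ray, in the spirit of Beaucoup, Borwein, Boyd and Pinner \cite{BBBP}.

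In Section 2, we reduce the question to plane convex geometry. In Section 3, we treat the orders $m\ge4$, and in Section 4 the orders three and two. In Section 5, we find the exact extreme $H$-eigenvalues in the case left out in \cite{YC}, and the exact range of $Z$-eigenvalues for even $m\ge4$ and unit diagonal. There we also show that the second bound in \eqref{SM}, which was derived from operator norms on $\mathbb{R}^n$, fails for complex $E$-eigenvectors.

\section{Preliminaries and basic lemmas}

Throughout, $m\ge2$, $k=m-1$, $[n]=\{1,\dots,n\}$ and $\one=(1,\dots,1)^\top$. We write a real tensor of order $m$ and dimension $n$ as $\B=(b_{i\alpha})$, where $i\in[n]$ and $\alpha=(i_2,\dots,i_m)\in[n]^k$. For $x\in\mathbb{C}^n$, put
$$x^\alpha=x_{i_2}\cdots x_{i_m},\qquad(\B x^k)_i=\sum_\alpha b_{i\alpha}x^\alpha,\qquad s(x)=x_1+\dots+x_n.$$

\begin{definition}[Song and Qi \cite{SQ2015}]
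Let $\beta_i=\max\{0,\,b_{i\alpha}:\alpha\ne(i,\dots,i)\}$. We call $\B$ a \emph{B$_0$ tensor} if $\sum_\alpha b_{i\alpha}\ge n^k\beta_i$ for every $i$, and a \emph{B tensor} if all these inequalities are strict.
\end{definition}

\begin{definition}[Qi \cite{Q2005}]
Let $x\in\mathbb{C}^n$ be nonzero.
\begin{itemize}
\item[(i)] If $(\B x^k)_i=\lambda x_i^k$ for all $i$, then $\lambda$ is an \emph{eigenvalue} of $\B$. It is an \emph{$H$-eigenvalue} if $x$ can be taken real.
\item[(ii)] If $\B x^k=\mu x$ and $x^\top x=1$, then $\mu$ is an \emph{$E$-eigenvalue} of $\B$. It is a \emph{$Z$-eigenvalue} if $x$ can be taken real.
\end{itemize}
By scaling, the conditions in (ii) may be replaced by $x^\top x>0$ and $\B x^k=\mu(x^\top x)^{(k-1)/2}x$.
\end{definition}

For a positive vector $d\in\mathbb{R}^n$, let $\BB_m(d)$ be the set of B$_0$ tensors of order $m$ with $b_{ii\cdots i}=d_i$, and let $\Lambda_m(d)$ be the set of all their eigenvalues. This set is compact and symmetric about the real axis. Put
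$$\delta_i=d_i^{1/k},\qquad\delta=\max_{i\in[n]}\delta_i,\qquad\sigma=\sum_{i=1}^n\delta_i.$$
For the unit diagonal $\one\in\mathbb{R}^n$ we write
$$\Lambda_{m,n}=\Lambda_m(\one),\qquad R_{m,n}=\min_{\lambda\in\Lambda_{m,n}}\re\lambda,\qquad N_m(\lambda)=\inf\{n:\lambda\in\Lambda_{m,n}\}.$$

If $\B\in\BB_m(d)$ and $\mathcal{D}$ is the diagonal tensor with diagonal $d$, then
\begin{equation}\label{strict}
(1-\varepsilon)\B+\varepsilon\mathcal{D}\ \mbox{ is a B tensor with diagonal $d$ for }0<\varepsilon\le1.
\end{equation}
The eigenvalues of a tensor are the roots of a monic polynomial of degree $nk^{n-1}$ whose coefficients are polynomials in the entries \cite{HHLQ}. So $\Lambda_m(d)$ is also the closure of the set of eigenvalues of B tensors with diagonal $d$.

For $x\in\mathbb{C}^n$ and $i\in[n]$, define two convex subsets of $\mathbb{C}$ by
$$\aligned
P_i(x)&=\conv\big(\{0\}\cup\{x^\alpha:\alpha\ne(i,\dots,i)\}\big),\\
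C_i(x)&=\big\{t\,s(x)^k+(1-t)(x_i^k-p):\ 0\le t\le1,\ p\in P_i(x)\big\}.
\endaligned$$

\begin{lemma}\label{row}
Let $x,v\in\mathbb{C}^n$. There is $\B\in\BB_m(d)$ with $\B x^k=v$ if and only if $v_i\in d_iC_i(x)$ for all $i$. Moreover, each $\B\in\BB_m(d)$ satisfies $|b_{i\alpha}|\le d_i$.
\end{lemma}
\begin{proof}
The conditions on different rows are independent, so fix $i$. For $\alpha\ne(i,\dots,i)$ write $b_{i\alpha}=\beta_i-u_\alpha$, where $u_\alpha\ge0$. The B$_0$ condition becomes $\beta_i+\sum u_\alpha\le d_i$. Consider the following rows:
\begin{itemize}
\item the all-ones row;
\item for each $\alpha\ne(i,\dots,i)$, the row with $1$ on the diagonal, $-1$ at $\alpha$ and zeros elsewhere;
\item the row with $1$ on the diagonal and zeros elsewhere.
\end{itemize}
The $i$th row of $\B$ is their combination with the nonnegative weights $\beta_i$, $u_\alpha$ and $d_i-\beta_i-\sum u_\alpha$, whose sum is $d_i$. Conversely, each listed row satisfies the B$_0$ condition, and this condition defines a convex cone. So the possible $i$th rows are exactly $d_i$ times the convex combinations of the listed rows. The listed rows send $x$ to $s(x)^k$, $x_i^k-x^\alpha$ and $x_i^k$, and both assertions follow.
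\end{proof}

Appending a zero coordinate to $x$ can only enlarge the sets $C_i(x)$, and the new set $C_{n+1}$ contains $0$. Hence $\Lambda_{m,n}\subset\Lambda_{m,n+1}$, that is, $\Lambda_{m,n}=\{\lambda:N_m(\lambda)\le n\}$.

\begin{lemma}\label{build}
Let $0\ne y\in\mathbb{C}^n$ and $\lambda=s(y)^k$. Suppose that each $i\in[n]$ satisfies one of the following:
\begin{itemize}
\item[(a)] $y_i^k=d_i$;
\item[(b)] $0\le y_i^k\le d_i$, and $y_j^k$ is real and at least $y_i^k$ for some $j\ne i$;
\item[(c)] $(d_i-\lambda)y_i^k\in d_iP_i(y)$.
\end{itemize}
Then $\lambda\in\Lambda_m(d)$, with eigenvector $y$.
\end{lemma}
\begin{proof}
We need $\lambda y_i^k\in d_iC_i(y)$. In case (a) take $t=1$. In case (b) take $t=y_i^k/d_i$ and $p=y_i^k\in[0,y_j^k]$. In case (c) take $t=0$.
\end{proof}

\begin{lemma}\label{normal}
Let $\lambda\in\Lambda_m(d)$, $|\lambda|>2\delta^k$ and $z^k=\lambda$. Then there are $y\in\mathbb{C}^n$, $t_i\in[0,1]$ and $p_i\in P_i(y)$ such that $s(y)=z$, $\|y\|_\infty\le\delta$ and
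\begin{equation}\label{nf}
y_i^k=d_i\Big(t_i+(1-t_i)\frac{y_i^k-p_i}{\lambda}\Big),\qquad i\in[n].
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{row}, an eigenvector $y$ satisfies
$$\lambda y_i^k=d_i\big(t_is(y)^k+(1-t_i)(y_i^k-p_i)\big),\qquad|y_i^k-p_i|\le2Y,$$
where $Y=\|y\|_\infty^k$. Take $i$ with $|y_i|^k=Y$. If $s(y)=0$, we get $|\lambda|\le2\delta^k$, which is excluded. So we may scale $y$ to have $s(y)=z$, and this gives \eqref{nf}. For the same $i$,
$$Y\le t_i\delta^k+(1-t_i)\frac{2\delta^k}{|\lambda|}Y.$$
If $Y>\delta^k$, the right side is a convex combination of two numbers less than $Y$. Hence $Y\le\delta^k$.
\end{proof}

\section{The region is a power of a polygon for $m\ge4$}

In this section $k\ge3$, $\omega=e^{2\pi\ii/k}$ and $c=\cos(\pi/k)\ge\frac12$. Let $\Pi=\conv\{1,\omega,\dots,\omega^{k-1}\}$. Every $y\in\mathbb{C}$ can be written as
\begin{equation}\label{polar}
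y=\eta\rho e^{\ii\psi},\qquad\eta^k=-1,\quad\rho\ge0,\quad|\psi|\le\pi/k,
\end{equation}
and then $y\in\Pi$ if and only if $\rho\cos\psi\le c$. Define
$$\Omega=\{y^k:y\in\Pi\}=\Big\{re^{\ii\theta}:\ r\ge0,\ |\theta|\le\pi,\ r^{1/k}\cos\frac{\pi-|\theta|}{k}\le c\Big\}.$$
This is a drop-shaped set with a corner at $1$, and it contains the disc $|u|\le c^k$. Since $\omega\Pi=\Pi$, we have $y^k\in\Omega$ if and only if $y\in\Pi$.

\begin{lemma}\label{drop}
\begin{itemize}
\item[(i)] If $y^k=t+(1-t)v$ with $0\le t\le1$ and $|v|\le c^k$, then $y\in\Pi$.
\item[(ii)] $\re u\ge-c^k$ for all $u\in\Omega$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Write $y$ as in \eqref{polar}, and consider the real linear functional
$$\ell(u)=-\cos^{k-1}\psi\;\re\big(e^{-\ii(k-1)\psi}u\big).$$
Then $\ell(y^k)=(\rho\cos\psi)^k$ and $\ell(v)\le c^k$. The value $\ell(1)=-\cos^{k-1}\psi\cos((k-1)\psi)$ is even in $\psi$. On $[0,\pi/k]$ its derivative is $(k-1)\cos^{k-2}\psi\sin k\psi\ge0$, and at $\psi=\pi/k$ it equals $c^k$. So $\ell(1)\le c^k$. By linearity, $(\rho\cos\psi)^k\le c^k$.

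(ii) For $|\psi|\le\pi/k$ and $1\le l<k$ we have $\sin l\psi\sin\psi\ge0$, so $\cos((l+1)\psi)\le\cos l\psi\cos\psi$. Thus $\cos k\psi\le\cos^k\psi$, and $y\in\Pi$ gives $-\re y^k=\rho^k\cos k\psi\le c^k$.
\end{proof}

\begin{theorem}\label{main}
Let $m\ge4$ and $\sigma\ge6\delta$. Then
$$(\sigma-\delta)^{m-1}\,\Omega\ \subset\ \Lambda_m(d)\ \subset\ \sigma^{m-1}\,\Omega.$$
\end{theorem}
\begin{proof}
We begin with the right inclusion. Let $\lambda\in\Lambda_m(d)$. Since $2^{1/k}c^{-2}\le4\cdot2^{1/3}<6$, we have $2\delta^k/c^k\le(c\sigma)^k$. So $\lambda\in\sigma^k\Omega$ whenever $|\lambda|\le2\delta^k/c^k$. If $|\lambda|>2\delta^k/c^k$, take $z$ and $y$ as in Lemma \ref{normal}. Then $|y_i^k-p_i|/|\lambda|\le c^k$, so \eqref{nf} and Lemma \ref{drop} (i) give $y_i\in\delta_i\Pi$ for all $i$. By convexity, $z=s(y)\in\sigma\Pi$.

Now let $z\in(\sigma-\delta)\Pi$. We show that $z^k\in\Lambda_m(d)$. Assume $\delta_1=\delta$. Using multiplication by $\omega$ and conjugation, we may assume that
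$$z=a+b\omega,\qquad a\ge b\ge0,\qquad a+b\le\sigma-\delta.$$
We claim that $z-\delta\in(\sigma-2\delta)\Pi$. This is clear if $a\ge\delta$. If $a<\delta$, then $-1\in2\Pi$ gives
$$z-\delta\in\big(b+2(\delta-a)\big)\Pi\subset2\delta\,\Pi\subset(\sigma-2\delta)\Pi.$$
Hence $z-\delta=a'\omega^l+b'\omega^{l+1}$ for some $l$, where $a',b'\ge0$ and $a'+b'\le\sigma-2\delta$.

Choose a minimal set $I\subset\{2,\dots,n\}$ with $\sum_{i\in I}\delta_i\ge a'$, and let $J=\{2,\dots,n\}\setminus I$. By minimality $\sum_{i\in I}\delta_i\le a'+\delta$, so $\sum_{i\in J}\delta_i\ge\sigma-2\delta-a'\ge b'$. We can therefore choose $\tau_i\in[0,\delta_i]$ with $\sum_{i\in I}\tau_i=a'$ and $\sum_{i\in J}\tau_i=b'$. Put
$$y_1=\delta,\qquad y_i=\tau_i\omega^l\ \ (i\in I),\qquad y_i=\tau_i\omega^{l+1}\ \ (i\in J).$$
Then $s(y)=z$. In Lemma \ref{build}, the index $1$ satisfies (a) and all other indices satisfy (b) with $j=1$.
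\end{proof}

For $m=4$ the area of $\Omega$ is $\frac3{64}\int_0^{\pi/3}\sec^6\psi\,d\psi=\frac{9\sqrt3}{40}<\frac\pi8$. This is the comparison with \eqref{SM} mentioned in the introduction.

\begin{corollary}
Let $m\ge4$.
\begin{itemize}
\item[(i)] If $\sigma\ge6\delta$, the least real part on $\Lambda_m(d)$ lies between $-(c\sigma)^k$ and $-c^k(\sigma-\delta)^k$. If $n\ge6$ is even, then $R_{m,n}=-(cn)^k$.
\item[(ii)] Let $\lambda=re^{\ii\theta}$ with $0\le\theta\le\pi$, and put $\gamma=c^{-1}r^{1/k}\cos\frac{\pi-\theta}k$. If $\gamma>6$, then $N_m(\lambda)$ is $\lceil\gamma\rceil$ or $\lceil\gamma\rceil+1$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) The first assertion follows from Theorem \ref{main}, Lemma \ref{drop} (ii) and $-c^k\in\Omega$. For even $n$, apply Lemma \ref{build} (a) to a vector with $n/2$ coordinates $1$ and $n/2$ coordinates $\omega$. It has $s(y)^k=-(cn)^k$.

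(ii) For $a>0$ we have $\lambda\in a^k\Omega$ if and only if $\gamma\le a$. Apply Theorem \ref{main} with $\sigma=n\ge6$ and $\delta=1$, and recall that $\Lambda_{m,n}\subset\Lambda_{m,6}$ for $n<6$.
\end{proof}

The next example shows that some hypothesis on $\sigma/\delta$ is needed.

\begin{example}
Let $d=(1,\varepsilon^k)^\top$ with $\varepsilon>0$ small. Then $\Lambda_m(d)\not\subset\sigma^k\Omega$.
\end{example}
\begin{proof}
By the implicit function theorem, the equation $((1+\varepsilon u)^k-\varepsilon^k)u^k=-1$ has a root $u=e^{\pi\ii/k}+O(\varepsilon)$. The coordinates of $y=(1,\varepsilon u)^\top$ satisfy (a) and (c) of Lemma \ref{build}, respectively. But $\re(e^{-\pi\ii/k}s(y))=c+\varepsilon+O(\varepsilon^2)>c\sigma$, so $s(y)\notin\sigma\Pi$.
\end{proof}

\section{The region in orders three and two}

For $m\le3$ the polygon $\Pi$ has no interior. The terms $p_i$ in \eqref{nf}, which were absorbed by $\Pi$ in Section 3, now determine the region away from the positive axis.

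\begin{theorem}
\begin{itemize}
\item[(i)] As $r\to\infty$, uniformly for $0\le\theta\le\pi$,
$$N_3(re^{\ii\theta})=r\min\{1,\tan(\theta/2)\}+O(\sqrt r).$$
\item[(ii)] If $\sigma\ge2\delta$, then $\re\lambda\ge-\sigma\delta$ for all $\lambda\in\Lambda_3(d)$.
\item[(iii)] $-n\le R_{3,n}\le-n+\frac52$ for $n\ge3$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $g(u)=(|u|-\re u)/2$. This function is subadditive and positively homogeneous, it vanishes on $[0,\infty)$, and
$$0\le g(u)\le|u|,\qquad g(y^2)=(\im y)^2.$$
The principal square root satisfies $|\sqrt{1+h}-1|\le|h|$, so $g(1+h)\le|h|^2$.

Write $\lambda=re^{\ii\theta}$ with $0\le\theta\le\pi$, and $z=\sqrt re^{\ii\theta/2}$. If $\lambda\in\Lambda_3(d)$ and $r>2\delta^2$, then Lemma \ref{normal} applies. Solving \eqref{nf} for $y_i^2$, we get
\begin{equation}\label{three}
y_i^2=t_id_i+h_i(t_id_i-p_i),\qquad h_i=\frac{(1-t_i)d_i}{\lambda-(1-t_i)d_i},
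\end{equation}
and $s(y)=z$ gives
\begin{equation}\label{imag}
\sqrt r\sin(\theta/2)\le\sum_{i=1}^n\sqrt{g(y_i^2)}.
\end{equation}

(i) Here $d=\one$, and all implied constants are absolute. Put $\kappa=\max\{\sin\frac\theta2,\cos\frac\theta2\}\ge2^{-1/2}$. Then
$$\max\{g(1/\lambda),g(-1/\lambda)\}=\frac{\kappa^2}r,\qquad\frac{\sin(\theta/2)}\kappa=\min\{1,\tan(\theta/2)\}.$$

Suppose that $\lambda\in\Lambda_{3,n}$. We have $h_i=(1-t_i)/\lambda+O(r^{-2})$. By \eqref{three}, $g(y_i^2)\le2|h_i|$, so $\im y_i=O(r^{-1/2})$ for all $i$. Since $\|y\|_\infty\le1$, it follows that $p_i=q_i+O(r^{-1/2})$ with $q_i\in[-1,1]$. Using \eqref{three} once more, we obtain
$$g(y_i^2)\le t_i\,g(1+h_i)+g\Big(-\frac{(1-t_i)q_i}\lambda\Big)+O(r^{-3/2})\le\frac{\kappa^2}r+O(r^{-3/2}).$$
Now \eqref{imag} gives $n\ge r\sin(\theta/2)/\kappa-O(\sqrt r)$.

Conversely, choose $v$ with $v^2=\pm1/(\lambda-1)$, taking the sign for which $g(v^2)$ is larger. Then $(\im v)^2=\kappa^2/r+O(r^{-2})$. So $z=a+bv$ with real $a,b$, where
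$$|b|=r\sin(\theta/2)/\kappa+O(1),\qquad|a|\le|z|+|bv|=O(\sqrt r).$$
Let $y$ consist of $y_1=1$, $y_2=-1$, then $\lceil|a|\rceil$ numbers in $[-1,1]$ with sum $a$, and then $\lceil|b|\rceil$ numbers in $[-1,1]v$ with sum $bv$. These three groups satisfy (a), (b) and (c) of Lemma \ref{build}, respectively. For (c), note that $[-1,1]=[y_1y_2,y_1^2]\subset P_i(y)$. Since $s(y)=z$, we get $N_3(\lambda)\le|a|+|b|+4$.

(ii) We may assume that $\re\lambda<0$ and $r>2\delta^2$. Then $|h_i|\le(1-t_i)d_i/r$ and $|t_id_i-p_i|\le(1+t_i)\delta^2$. So $g(y_i^2)\le d_i\delta^2/r$ by \eqref{three}, and $r\sin(\theta/2)\le\sigma\delta$ by \eqref{imag}. Finally, $-\re\lambda=r(2\sin^2\frac\theta2-1)\le r\sin\frac\theta2$.

(iii) The lower bound follows from (ii). Let $\lambda$ be the negative root of $\lambda(\lambda-1)=(n-2)^2$, so that $\lambda<\frac52-n$. If $v^2=1/(\lambda-1)$, then $y=(1,-1,v,\dots,v)^\top$ has $s(y)^2=\lambda$, and Lemma \ref{build} applies as in (i).
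\end{proof}

We turn to matrices. Here the growth exponent of the region jumps each time the angle with the negative axis passes one of the values $\pi/2,\pi/3,\pi/4,\dots$.

\begin{lemma}\label{ray}
Let $B$ be an $n\times n$ B$_0$ matrix with diagonal entries in $(0,1]$. Let $\lambda=1-re^{-\ii\phi}$ be an eigenvalue of $B$, where $r>1$ and $0\le\phi<\pi$. Then $\phi>0$, and for every integer $j\ge2$ with $(j-1)\phi<\pi$,
\begin{equation}\label{rayineq}
r^{j-2}(r-1)^2\,\frac{\sin((j-1)\phi)}{\sin\phi}\le n.
\end{equation}
\end{lemma}
\begin{proof}
Let $\beta=(\beta_1,\dots,\beta_n)^\top$, so that $0\le\beta\le\one$, and let $W=I+\beta\one^\top-B$. Then $W$ is nonnegative and its row sums are at most $1$. Put $w=1/(1-\lambda)=r^{-1}e^{\ii\phi}$. An eigenvector $x$ satisfies $(I-wW)x=-ws(x)\beta$, and so
$$x=-s(x)\sum_{l\ge1}w^lW^{l-1}\beta.$$
In particular $s(x)\ne0$. Summing the coordinates, we obtain
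$$1+\sum_{l\ge1}a_lw^l=0,\qquad a_l=\one^\top W^{l-1}\beta\in[0,n].$$
This excludes $\phi=0$. Multiply by $w^{1-j}$ and take imaginary parts. The terms with $1\le l\le j-1$ are nonpositive. Since $\sin h\phi\le h\sin\phi$ for $h\ge1$,
$$r^{j-1}\sin((j-1)\phi)\le\sum_{h\ge1}a_{h+j-1}r^{-h}\sin h\phi\le n\sin\phi\,\frac r{(r-1)^2}.$$
This is \eqref{rayineq}.
\end{proof}

\begin{theorem}
\begin{itemize}
\item[(i)] Fix $0<\phi<\pi$ and let $j=\lceil\pi/\phi\rceil$. As $r\to\infty$,
$$N_2(1-re^{-\ii\phi})=\frac{\sin((j-1)\phi)}{\sin\phi}\,r^j+O(r^{j-1}).$$
\item[(ii)] Every $\lambda\in\Lambda_2(d)$ satisfies $\re\lambda\ge-\frac12n^{1/3}\delta$, where $\delta=\max_id_i$. If $\lambda$ is not real, then also $|\lambda-\delta|\le(1+\sqrt n)\delta$.
\item[(iii)] $-\frac12n^{1/3}\le R_{2,n}\le-\frac12n^{1/3}+\frac32$ for $n\ge3$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The lower bound follows from \eqref{rayineq}. For the upper bound, let $\lambda=1-re^{-\ii\phi}$ and $w=1/(1-\lambda)$, and suppose that
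\begin{equation}\label{cone}
\zeta:=\lambda-\sum_{l=0}^jw^l=\sum_{l=0}^ju_lw^l\qquad\mbox{with all }u_l\ge0.
\end{equation}
Let $y$ consist of $1,w,\dots,w^j$ and, for each $l$, of $\lceil u_l\rceil$ further numbers in $[0,1]w^l$ with sum $u_lw^l$. Then $s(y)=\lambda$. In Lemma \ref{build}, the first coordinate satisfies (a), and the further coordinates with $l=0$ satisfy (b). The coordinates $\tau w^l$ with $l\ge1$ satisfy (c), since $(1-\lambda)\tau w^l=\tau w^{l-1}$. Hence $N_2(\lambda)\le2(j+1)+\sum u_l$.

It remains to choose the $u_l$. We have $\zeta=-w^{-1}+O(r^{-1})$, and so
$$\zeta w^{2-j}=r^{j-1}e^{\ii(\pi-(j-1)\phi)}+O(r^{j-3}).$$
Thus $\zeta=Aw^{j-2}+A'w^{j-1}$ with the real coefficients
$$A=-\frac{\sin j\phi}{\sin\phi}\,r^{j-1}+O(r^{j-3}),\qquad A'=\frac{\sin((j-1)\phi)}{\sin\phi}\,r^j+O(r^{j-2}).$$
Here $\sin j\phi\le0<\sin((j-1)\phi)$. If $A\ge0$, we have \eqref{cone} for large $r$. If $A<0$, then $|A|=O(r^{j-3})$, and the identity $1=2rw\cos\phi-r^2w^2$ gives
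$$\zeta=(A'-2|A|r\cos\phi)\,w^{j-1}+|A|r^2w^j.$$
This again has the form \eqref{cone} for large $r$. In both cases $\sum u_l=A'+O(r^{j-1})$.

(ii) By scaling and conjugation, assume that $\delta=1$ and $\lambda=1-re^{-\ii\phi}$ with $0\le\phi\le\pi$. The second assertion follows from \eqref{rayineq} with $j=2$.

Put $\nu=n^{1/3}$, $u=r-1$ and $Y=2r\cos\phi=2-2\re\lambda$. Suppose that the first assertion fails, that is, $Y>\nu+2$. Then $u>\nu/2$ and $\phi<\pi/2$. Taking $j=3$ in Lemma \ref{ray}, we get $u^2Y\le\nu^3$, so $u<\nu$. Hence $r<Y$, which means that $\phi<\pi/3$. Now $j=4$ is allowed, and it gives
$$\nu^3\ge u^2(Y^2-r^2)>f(u):=u^2(\nu+1-u)(\nu+3+u).$$
But $\log f$ is concave on $[\nu/2,\nu]$, and
$$f(\nu)=\nu^2(2\nu+3)>\nu^3,\qquad f(\nu/2)=\tfrac3{16}\nu^2(\nu+2)^2\ge\tfrac32\nu^3.$$
So $f(u)>\nu^3$, a contradiction.

(iii) The lower bound follows from (ii). The polynomial $X^3+X-(n-2)$ has exactly one real root $\xi$. Its value at $\nu-1$ is $\nu(4-3\nu)<0$, so $\xi>\nu-1$. A nonreal root $\eta$ has real part $-\xi/2$. Let $w=-1/\eta$ and $y=(1,w,w^2,w^2,\dots,w^2)^\top$. Then $s(y)=1+\eta$, and Lemma \ref{build} applies as in (i). Hence $R_{2,n}\le1-\xi/2<\frac32-\frac12\nu$.
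\end{proof}

\section{The range of $H$-, $Z$- and $E$-eigenvalues}

For even $m\ge4$, the negative eigenvalues of size $n^{m-1}$ found in Section 3 have complex eigenvectors. We now determine how negative an eigenvalue with a real eigenvector can be.

\begin{lemma}\label{sign}
Let $m\ge4$ be even, $\B\in\BB_m(d)$, and let $x\in\mathbb{R}^n$ satisfy $\|x\|_\infty=1=-x_j$. Suppose that $x_i(\B x^k)_i<0$ whenever $x_i\ne0$, and put $a=\max_ix_i$. Then $s(x)>0$, $a>0$, and
$$(\B x^k)_j\le d_js(x)^k,\qquad(\B x^k)_i\ge d_i(x_i^k-a)\quad\mbox{if }x_i>0.$$
\end{lemma}
\begin{proof}
We use Lemma \ref{row}. Since $k$ is odd, $x_j^k-p\le0$ for all $p\in P_j(x)$. So $0<(\B x^k)_j\le d_jt\,s(x)^k$ for some $t\in[0,1]$. This gives $s(x)>0$, hence $a>0$, and the first inequality. A positive monomial $x^\alpha$ has at least one positive factor, so $x^\alpha\le a$ for all $\alpha$. Therefore $(\B x^k)_i\ge d_i(1-t)(x_i^k-a)$ for some $t\in[0,1]$. As $x_i^k\le a$, the second inequality follows.
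\end{proof}

For $k\ge3$, $n\ge3$ and $L\ge0$, put $q_i=d_i/(d_i+L)$ and
$$\Phi(L)=\max_{j\in[n]}\bigg\{\Big(\max_{i\ne j}q_i\Big)^{\frac1{k(k-1)}}\sum_{i\ne j}q_i^{1/k}-\Big(\frac L{d_j}\Big)^{1/k}\bigg\}.$$
The function $\Phi$ is continuous and decreases strictly from $n-1$ to $-\infty$. Let $L_m(d)>0$ be the solution of $\Phi(L)=1$.

\begin{theorem}
Let $m\ge4$ be even and $n\ge3$.
\begin{itemize}
\item[(i)] The negative $H$-eigenvalues of the tensors in $\BB_m(d)$ form the interval $[-L_m(d),0)$, and their largest $H$-eigenvalue is $\sigma^{m-1}$.
\item[(ii)] The $H$-eigenvalues of the tensors in $\BB_m(\one)$ form the interval $[-L,n^{m-1}]$, where
$$\big(1+L^{\frac1{m-1}}\big)(1+L)^{\frac1{m-2}}=n-1.$$
In particular, $L\sim n^{(m-1)(m-2)/(2m-3)}$ as $n\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $-L<0$ be an $H$-eigenvalue. Scale a real eigenvector so that $\|x\|_\infty=1=-x_j$. Lemma \ref{sign} gives $L\le d_js(x)^k$, and $x_i^k\le aq_i$ whenever $x_i>0$. At an index with $x_i=a$ we get $a^{k-1}\le q_i$, so $a^{k-1}\le\max_{i\ne j}q_i$. Together with
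$$(L/d_j)^{1/k}\le s(x)\le-1+a^{1/k}\sum_{i\ne j}q_i^{1/k},$$
this shows that $\Phi(L)\ge1$.

Conversely, let $L>0$ and $\Phi(L)\ge1$, and let $j$ attain the maximum in $\Phi(L)$. Choose $l\ne j$ with $q_l$ largest, and put
$$a=q_l^{1/(k-1)},\qquad x_j=-1,\qquad x_i=(aq_i)^{1/k}\quad(i\ne j).$$
Then $x_l=a$, so $a=x_lx_j^{k-1}$ belongs to every $P_i(x)$. For $i\ne j$ we have $-Lx_i^k=d_i(x_i^k-a)\in d_iC_i(x)$. Also $\Phi(L)\ge1$ says that $L\le d_js(x)^k$, so $-Lx_j^k=L\in d_j[-1,s(x)^k]\subset d_jC_j(x)$. By Lemma \ref{row}, $-L$ is an $H$-eigenvalue.

The upper bound $\sigma^k$ is the first bound in \eqref{SM}. It also follows by summing the $k$th roots of the inequalities $|\lambda||x_i|^k\le d_i\|x\|_1^k$. It is attained, by Lemma \ref{build} (a) with $y_i=\delta_i$.

(ii) For $d=\one$, the equation $\Phi(L)=1$ is the displayed one. Since $C_i(\one)=[0,n^k]$, every number in $[0,n^k]$ occurs with the eigenvector $\one$.
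\end{proof}

For $d=\one$, the perturbation \eqref{strict} keeps each eigenvector and changes $\lambda$ to $(1-\varepsilon)\lambda+\varepsilon$. So both endpoints in (ii) are also sharp for B tensors. In contrast with the $H$-eigenvalues, the $Z$-eigenvalues have a lower bound that does not depend on $n$.

\begin{theorem}
Let $m\ge4$ be even and $n\ge3$.
\begin{itemize}
\item[(i)] Every $Z$-eigenvalue $\mu$ of a tensor in $\BB_m(d)$ satisfies $\mu>-\max_id_i$.
\item[(ii)] The $Z$-eigenvalues of the tensors in $\BB_m(\one)$ form the interval $[-M,n^{m/2}]$, where
$$M=\max_{\frac1{n-1}\le b\le1}\frac{\min\{((n-1)b-1)^{m-1},\ 1-b^{m-2}\}}{(1+(n-1)b^2)^{(m-2)/2}}.$$
Moreover, $M\to1$ as $n\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $\mu<0$. As $k$ is odd, we can scale a real eigenvector so that $\|x\|_\infty=1=-x_j$ and $\B x^k=-Kx$, where $K=-\mu\|x\|_2^{k-1}\ge-\mu$. Take $l$ with $x_l=a=\max_ix_i$. Lemma \ref{sign} gives $a>0$ and
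\begin{equation}\label{Z}
K\le d_js(x)^k,\qquad K\le d_l(1-a^{k-1})<d_l.
\end{equation}

(ii) Let $\mu<0$ and $x$ be as above, and let $b=(s(x)+1)/(n-1)$ be the mean of the $x_i$ with $i\ne j$. Then $\frac1{n-1}<b\le a\le1$ and $\|x\|_2^2\ge1+(n-1)b^2$. So \eqref{Z} gives $-\mu\le M$.

Conversely, let $0<-\mu\le M$. Take a maximizing $b$, and put $x=(-1,b,\dots,b)^\top$ and $K=-\mu\|x\|_2^{k-1}$. Then
$$K\in[-1,s(x)^k]\subset C_1(x),\qquad-Kb\in[b^k-b,b^k]\subset C_i(x)\quad(i\ge2).$$
By Lemma \ref{row}, $\mu$ is a $Z$-eigenvalue.

If $\|x\|_2=1$, then $\|\B x^k\|_2\le\sqrt n\,\|x\|_1^k\le n^{m/2}$, which is the upper bound. Since $C_i(\one)=[0,n^k]$, all of $[0,n^{m/2}]$ is attained with the eigenvector $\one/\sqrt n$. Finally, $M<1$, and the choice $b=2/(n-1)$ shows that $M\to1$.
\end{proof}

For complex $E$-eigenvectors, the normalization $x^\top x=1$ does not bound $x$. As a result, no estimate like the second one in \eqref{SM} is possible.

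\begin{theorem}
Let $m\ge3$ and $n\ge7$, and let $d\in\mathbb{R}^n$ be positive. Then every $\mu\in\mathbb{C}$ is an $E$-eigenvalue of a B tensor of order $m$ with diagonal $d$.
\end{theorem}
\begin{proof}
Each $C_i(x)$ is the convex hull of finitely many points that depend continuously on $x$. So if $0$ is interior to $C_i(x)$, then a fixed disc about $0$ lies in $C_i(x')$ for all $x'$ near $x$. Let $h=\sqrt{3/8}$ and
$$u=\big(1,-\tfrac12,-\tfrac12,\ii h,\ii h,-\ii h,-\ii h,0,\dots,0\big)^\top,$$
so that $s(u)=u^\top u=0$. For $i\ge2$, the monomials $u_1^{k-1}u_l$ show that $P_i(u)$ contains the quadrilateral with vertices $1$, $-\frac12$ and $\pm\ii h$. The number $u_i^k$ is real or purely imaginary, and $|u_i^k|\le\frac38$. So it is interior to this quadrilateral, and $0$ is interior to $C_i(u)$.

Choose an open neighborhood $U$ of $u$ such that, for $x\in U$:
\begin{itemize}
\item $0$ is interior to $C_2(x),\dots,C_n(x)$;
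\item the points $x_1^k-x_1^{k-1}x_6$ and $x_1^k-x_1^{k-1}x_4$ of $C_1(x)$ lie in the open first and fourth quadrants, respectively;
\item $x$ is not a multiple of $\one$.
\end{itemize}
By the last condition, the holomorphic map $x\mapsto(s(x),x^\top x)$ has rank two on $U$, so it is open. Hence there is $v\in U$ with $v^\top v=0$ and $s(v)=\rho e^{\pi\ii/k}$ for some $\rho>0$. Then $C_1(v)$ also contains the negative number $s(v)^k$. So $0$ is interior to every $C_i(v)$.

By openness again, there are $x$ arbitrarily near $v$ with $x^\top x>0$. For such an $x$ near enough to $v$, the vector $f=\mu(x^\top x)^{(k-1)/2}x$ is so small that $f_i$ is interior to $d_iC_i(x)$ for all $i$. For small $\varepsilon>0$, Lemma \ref{row} then gives $\B\in\BB_m(d)$ with
$$(\B x^k)_i=\frac{f_i-\varepsilon d_ix_i^k}{1-\varepsilon},\qquad i\in[n].$$
The B tensor in \eqref{strict} sends $x$ to $f$, so it has the $E$-eigenvalue $\mu$.
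\end{proof}

Unboundedness already occurs in dimension two.

\begin{example}
For $0\le t<1$, let $\B_t$ be the tensor of order $3$ and dimension $2$ with $b_{1jl}=1$ for all $j,l$, $b_{222}=1$, $b_{211}=-t$ and $b_{212}=b_{221}=0$. Then $\B_t$ is a B$_0$ tensor with unit diagonal, and it has an $E$-eigenvalue $\mu_t$ with $|\mu_t|\to\infty$ as $t\to1$.
\end{example}
\begin{proof}
The B$_0$ condition is immediate. Let $\zeta$ be a root of $\zeta^3+\zeta^2+\zeta+t=0$, and let $x=(1,\zeta)^\top$. Then
$$\B_tx^2=\big((1+\zeta)^2,\ \zeta^2-t\big)^\top=(1+\zeta)^2x.$$
Since $t\ne1$, we have $x^\top x=1+\zeta^2\ne0$. So $\mu_t=(1+\zeta)^2/\sqrt{1+\zeta^2}$ is an $E$-eigenvalue. At $t=1$ the cubic is $(\zeta+1)(\zeta^2+1)$, so $\zeta$ can be chosen to tend to $\ii$. Then $|\mu_t|\to\infty$.
\end{proof}

\end{document}
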